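# The Price of Consensus in Distributed Bayesian Filtering: Sharp Worst-Case Rates of False Certainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Bayesian consensus filter, each agent updates its density of the target's state, pools it with its neighbors' densities, and propagates the result as its next prior. We determine how fast this recursion can make a network certain of a false value of a static parameter, in the worst case over correctly specified models. The graph is fixed and strongly connected, and measurements are not exchanged. For the linear opinion pool, the exponential rate is exactly $\ln\rho$, where $\rho$ is the spectral radius of the 0–1 matrix recording who hears whom within one time step. For the logarithmic opinion pool, the rate is infinite. No choice of continuous, monotone, homogeneous means beats $\ln\rho$, provided that either every single neighbor or no single neighbor can keep a state alive. Power means of order at least $1/2$ attain $\ln\rho$, and this threshold is sharp. Under exact consensus, we also treat arbitrary pools that leave an agreed independent coordinate unchanged. Each has a positive rate unless, on positive densities, it merely copies an agent drawn by a fixed lottery.

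## I. Introduction

In this paper, *false certainty* means that the probability which a filter assigns to a true hypothesis tends to zero, although the filter uses the correct model. An exact Bayesian filter has this defect with probability zero. A sensor network usually cannot run the exact filter, because its agents do not know which information they already share. The Bayesian consensus filter (BCF) of Bandyopadhyay and Chung [1], like the algorithm of Battistelli and Chisci [2], therefore alternates local Bayesian filtering with the pooling of posterior densities. The authors of [1] compare the linear opinion pool (LinOP) with the logarithmic opinion pool (LogOP) and recommend the latter. They show that it minimizes a sum of Kullback–Leibler divergences to the local posteriors, a property that does not involve the true state.

Guarantees that do involve the true state are available in special cases. For Gaussian densities, the LogOP is covariance intersection, which does not understate the error covariance in linear models [3]. Stability for linear systems is proved in [2]. For finite-state targets, the gap to the centralized filter is bounded in [4] when the transition matrix has Dobrushin coefficient below one, which excludes static parameters. When measurements are independent over time given a static hypothesis, both pools learn the truth under identifiability conditions [5], [6], and the LogOP is at least as fast [7].

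For general densities, the usual justification of a pool is that it does not count shared information twice [8]. Homogeneous pools have this property [9], and they preserve a weak form of conservativeness through fusion and Bayesian updating [10]. However, Üney *et al.* [11] observed that one LogOP step can distort the marginal of a discrete component of the state.

The objective of this paper is to find out what happens when such steps are repeated. We consider a state with a static component and a moving component, as in orbit determination, sensor calibration, or target classification. We ask whether pooling can mislead the network about the static component, how quickly, and which pool limits the damage best.

The statistics literature contains related one-step results. Combining natural pooling axioms can force a dictatorship [12]. Nontrivial linear pools of calibrated forecasts are not calibrated [13], [14], and strict means are inefficient [15]. Those results do not describe a filter that feeds its pooled output back into itself.

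### A. Paper Contributions and Organization

The first contribution, Theorem 3, concerns the *false-certainty exponent* $\Lambda$, the worst-case exponential rate at which belief in the true hypothesis can vanish. It covers every fixed strongly connected graph and every number of consensus loops, without measurement exchange. A mean is of *sum type* if each neighbor alone can keep a state at positive density, and of *product type* if no neighbor alone can.

| Means used by all agents | Exponent $\Lambda$ |
|---|---|
| LinOP, and power means of a common order $s\ge 1/2$ | $\ln\rho$, for all positive weights |
| Power means of a common order $0<s<1/2$ | at most $(1/s-1)\ln\rho$, with equality for one loop and equal weights on a regular graph |
| Any means of sum type | finite and at least $\ln\rho$ |
| LogOP, and any means of product type | $\infty$ |

The main consequences are:

- The LinOP is minimax among these pools. In the worst case, the ranking of the two pools in [1] is reversed.
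- Additional consensus loops never lower the exponent of the LinOP. They raise it toward $\ln m$, where $m$ is the number of agents.
- The lower bounds hold in finite time-invariant models in which every agent would learn the truth by working alone.

The upper bounds follow from a finite-time guarantee for general state spaces (Theorem 1). It also gives a condition under which less frequent fusion restores learning (Corollary 2).

The second contribution, Theorem 6, removes the restriction to means when consensus is exact. The pool may be adaptive, discontinuous, or randomized, provided that it leaves an agreed independent coordinate unchanged. Unless it is a lottery among the agents on positive densities, it produces false certainty in some model.

Section II states the problem, Section III proves the guarantees, and Section IV proves the main results. Section V gives a Gaussian example.

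### B. Notation

As in [1], $k$ is the time index, $j$ and $\ell$ index the agents, and $\mathcal F_k^j$ is the density of agent $j$. Densities are taken with respect to a $\sigma$-finite measure $\mu$ on a standard Borel space. We write $\mathcal F(H)=\int_H\mathcal F\,d\mu$ and $\langle p,h\rangle=\int ph\,d\mu$. The vector $e_\ell$ is a coordinate vector and $\mathbf 1$ is the vector of ones. For a nonnegative vector $f$ and $s>0$, let $\|f\|_s=(\sum_i f_i^s)^{1/s}$.

## II. Preliminaries

**Assumption 1.** The state $x_k$ is a Markov chain whose prediction operator $Q_k$ maps densities to densities. Given $x_k$, the measurements $(z_k^1,\dots,z_k^m)$ are independent of the past, and $z_k^j$ has likelihood $g_k^j$. Simultaneous measurements may be dependent. All agents use the true model and start from the true prior. □

**Assumption 2.** There are $m\ge2$ agents. Agent $j$ receives densities from a set $\mathcal J^j$ that contains $j$. Unless stated otherwise, the resulting digraph is fixed and strongly connected. □

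### A. Bayesian Consensus Filter

At time $k$, agent $j$ computes the local posterior
$$\mathcal F_{k,0}^j\propto g_k^j(z_k^j\mid\cdot)\,Q_k\mathcal F_{k-1}^j .$$
The optional measurement exchange of [1] is not used. The agents then run $L=n_{\rm loop}\ge1$ consensus loops
$$\mathcal F_{k,\nu}^j(x)=\frac{1}{Z_{k,\nu}^j}\,M^j\Big(\big(\mathcal F_{k,\nu-1}^\ell(x)\big)_{\ell\in\mathcal J^j}\Big),\qquad \nu=1,\dots,L,\tag{1}$$
where $Z_{k,\nu}^j$ is a normalizing constant. Finally, $\mathcal F_k^j=\mathcal F_{k,L}^j$. The functions $M^j$ are specified in Section III.

### B. Problem Statement

A *test model* satisfies Assumption 1 and has a state component $\theta\in\{0,1\}$ that is constant in time, with prior $(1/2,1/2)$. We consider test models in which the filter is almost surely well defined.

**Definition 1** *(False-certainty exponent).* The exponent $\Lambda$ is the supremum of all $\lambda\ge0$ with the following property. In some test model, with positive probability, $\theta=0$ and some agent satisfies $\mathcal F_k^j(\theta=0)\le e^{-\lambda k}$ for infinitely many $k$. □

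An exact posterior satisfies $\mathbb P(\theta=0,\ \mathcal F_k(\theta=0)\le\delta)\le\delta$. By the Borel–Cantelli lemma, its exponent is zero. Our problem is to compute $\Lambda$ for the BCF.

## III. Combining Probability Distributions

### A. Consensus using Homogeneous Means

**Definition 2** *(Means).* A *mean* is a continuous nondecreasing function $M^j:[0,\infty)^{\mathcal J^j}\to[0,\infty)$ with $M^j(tv)=tM^j(v)$ for $t\ge0$ and $M^j(\mathbf 1)=1$. It is of *sum type* if $M^j(e_\ell)>0$ for all $\ell\in\mathcal J^j$. It is of *product type* if $M^j(e_\ell)=0$ for all $\ell\in\mathcal J^j$. □

Every symmetric mean has one of these types. The power mean of order $s$, with positive weights $a^{j\ell}$ summing to one over $\ell$, is
$$M^j(v)=\Big(\sum_{\ell\in\mathcal J^j}a^{j\ell}v_\ell^s\Big)^{1/s}.$$
It is the LinOP for $s=1$ and the LogOP in the limit $s=0$. It has sum type for $s>0$ and product type for $s\le0$.

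Every mean satisfies $\min v\le M^j(v)\le\max v$, and
$$v\le c\,v'\ \text{ coordinatewise}\quad\Longrightarrow\quad M^j(v)\le c\,M^j(v').\tag{2}$$
If all means have sum type, then $\kappa:=\min_{j,\ell\in\mathcal J^j}M^j(e_\ell)$ is positive and
$$\kappa\max v\le M^j(v)\le\max v,\qquad \kappa\le Z_{k,\nu}^j\le m.\tag{3}$$

**Definition 3** *(Routes).* Let $A[j,\ell]=1$ if information from $\ell$ can reach $j$ in at most $L$ hops, and $A[j,\ell]=0$ otherwise. Let $\rho$ be the spectral radius of $A$. A *route* of length $k$ is a sequence $\gamma=(\gamma_1,\dots,\gamma_k)$ with $A[\gamma_{t+1},\gamma_t]=1$ for $t<k$. It *reaches* $j$ if $A[j,\gamma_k]=1$. Let $R_k^j$ be the number of routes of length $k$ that reach $j$. □

The matrix $A$ is primitive and $2\le\rho\le m$. Its Perron eigenvector [16] gives $R_k^j=(A^k\mathbf 1)_j\le C\rho^k$. The total number of routes of length $n$ is $\mathbf 1^TA^{n-1}\mathbf 1\ge\rho^{n-1}$. For a deterministic time-varying graph, routes are defined using the matrix $A_t$ of each time step.

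### B. Consensus using Power Means

The measurements $z_1^{\gamma_1},\dots,z_k^{\gamma_k}$ along a fixed route define an exact posterior. The next theorem shows that the BCF can do little worse than choose the most misleading route.

**Theorem 1** *(Finite-time guarantee).* Under Assumption 1, let all agents use power means of a common order $s>0$. The positive weights may depend on the data, and the graph may vary deterministically with time. Put $q=1$ if $s\ge1/2$, and $q=s/(1-s)$ otherwise. Then, for every measurable set $H$,
$$\mathbb E\left[1\{x_k\in H\}\left(\frac{\mathcal F_k^j(H^c)}{\mathcal F_k^j(H)}\right)^{q}\,\right]\le R_k^j .\tag{4}$$

*Proof:* Let $u_\gamma(x)$ be the joint density of $x_k=x$ and the measurements along $\gamma$. Appending $\ell$ to a route replaces $u_\gamma$ by $g_k^\ell\,Q_ku_\gamma$. Put $\bar s=\max(s,1)$ and $\underline s=\min(s,1)$. We claim that there are data-dependent constants $c_\gamma>0$ such that the vector $f=(c_\gamma u_\gamma)$, indexed by the routes reaching $j$, satisfies
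$$\|f(x)\|_{\bar s}\le\mathcal F_k^j(x)\le\|f(x)\|_{\underline s}\quad\text{a.e.}\tag{5}$$

At $k=0$, use the empty route and the prior. For the induction, we examine the three stages.

- *Prediction.* The function $\|\cdot\|_{\bar s}$ is a supremum of countably many linear forms, and $\|\cdot\|_{\underline s}$ is an infimum of countably many. Hence every positive linear map $Q$ satisfies $Q\|f\|_{\bar s}\ge\|Qf\|_{\bar s}$ and $Q\|f\|_{\underline s}\le\|Qf\|_{\underline s}$.
- *Update.* All three terms in (5) are multiplied by the same function.
- *Consensus.* Each loop is linear in the $s$-th powers of the densities. Thus $\mathcal F_k^j=\|(b_{j\ell}\mathcal F_{k,0}^\ell)_\ell\|_s$, where $b_{j\ell}>0$ exactly when $A_k[j,\ell]=1$. Since $\|\cdot\|_{\bar s}\le\|\cdot\|_s\le\|\cdot\|_{\underline s}$, concatenating the vectors of these agents gives (5).

Let $O_\gamma=u_\gamma(H^c)/u_\gamma(H)$, which is almost surely finite on $\{x_k\in H\}$. Integration over a set is also a positive linear map. With $f(H)=(c_\gamma u_\gamma(H))$ and coordinatewise products, we obtain
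$$\mathcal F_k^j(H)\ge\|f(H)\|_{\bar s},\qquad \mathcal F_k^j(H^c)\le\|O\,f(H)\|_{\underline s}.$$
If $s\ge1$, then $\|Of(H)\|_1\le\|O\|_1\|f(H)\|_s$. If $s<1$, Hölder's inequality gives
$$\|Of(H)\|_s\le\|O\|_{s/(1-s)}\|f(H)\|_1\le\|O\|_q\|f(H)\|_1 .$$
In both cases,
$$\big(\mathcal F_k^j(H^c)/\mathcal F_k^j(H)\big)^q\le\sum_\gamma O_\gamma^q.\tag{6}$$
Let $P_\gamma$ be the exact posterior probability of $H$ along $\gamma$. Conditioning on that route's measurements gives
$$\mathbb E[1\{x_k\in H\}O_\gamma^q]\le\mathbb E[P_\gamma^{1-q}(1-P_\gamma)^q]\le1 .$$
Summing over the routes proves (4). ∎

**Corollary 2** *(Learning).* In Theorem 1, take $s\ge1/2$ and a test model. Suppose that, along every route of length $k$, the laws of the measurements under the two hypotheses have Bhattacharyya coefficient at most $Ce^{-\beta k}$. If $\limsup_k k^{-1}\ln R_k^j<\beta$, then agent $j$ learns $\theta$ almost surely.

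*Proof:* Take $H=\{\theta=0\}$. The Bhattacharyya coefficient equals $\mathbb E[O_\gamma^{1/2}\mid\theta=0]$. By (6), the square root of the agent's odds against $H$ is at most $\sum_\gamma O_\gamma^{1/2}$. Its conditional expectation is therefore summable in $k$. The case $\theta=1$ is symmetric. ∎

If the agents fuse only at every $\tau$-th step, then $R_k^j\le m^{\lceil k/\tau\rceil}$. The last condition of the corollary then holds whenever $\tau>(\ln m)/\beta$.

## IV. Main Results: False Certainty in Bayesian Consensus Filtering

### A. The Exponent of Homogeneous Means

**Theorem 3** *(Price of consensus).* Under Assumptions 1 and 2, the following hold for every $L\ge1$.

1. If all means have sum type, then $\ln\rho\le\Lambda\le\ln\rho+L\ln(m/\kappa)$.
2. If all means have product type, then $\Lambda=\infty$.
3. For power means of a common order $s\ge1/2$, $\Lambda=\ln\rho$.
4. For power means of a common order $0<s<1/2$, $\Lambda\le(1/s-1)\ln\rho$. Equality holds if $L=1$, all sets $\mathcal J^j$ have the same size $d$, and all weights equal $1/d$.

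Moreover, for each $\lambda$ below one of these lower bounds, there is a finite time-invariant test model with conditionally independent measurements and two further properties. Every agent's stand-alone filter learns $\theta$ almost surely. Yet, when $\theta=0$, every possible measurement sequence gives
$$\mathcal F_k^j(\theta=0)\le Ce^{-\lambda k}\qquad\text{for all }j,k .$$

*Proof:* **Upper bounds.** For power means, (4) and Markov's inequality give
$$\mathbb P\big(\theta=0,\ \mathcal F_k^j(\theta=0)\le e^{-\lambda k}\big)\le C\rho^k(e^{\lambda k}-1)^{-q}.$$
This is summable when $\lambda>q^{-1}\ln\rho$, which proves the upper bounds in 3) and 4).

A mean of sum type lies between $(\kappa/m)\|v\|_1$ and $\|v\|_1$. The induction for (5) therefore gives $\|f\|_1\le\mathcal F_k^j\le(m/\kappa)^{Lk}\|f\|_1$. Thus (4) holds with $q=1$ and an additional factor $(m/\kappa)^{Lk}$, which proves the upper bound in 1).

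**Lower bound for sum type.** We give one route an advantage in predicting a later measurement. That route will dominate every agent's density, and its measurements will be misleading about $\theta$.

*Step 1: The model.* Fix integers $n\ge5$ and $N$. Put $\epsilon=1/(2n)$, and let $\Gamma$ be the set of routes of length $n$. Time is divided into periods of $n+m$ phases, and the phase is part of the state. In phase 1, a uniform route $\gamma\in\Gamma$ and a uniform word $w\in\{1,\dots,N\}^n$ are drawn independently of the past and stored in the state.

- In phase $t\le n$, if $\theta=0$, agent $\gamma_t$ reads $w_t$ and the other agents read a blank. If $\theta=1$, each agent independently reads $w_t$ with probability $1-\epsilon$, and a blank otherwise.
- In phases $n+1,\dots,n+m-1$, all agents read a blank.
- In phase $n+m$, the route is erased from the state and every agent reads the whole word $w$.

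Given $\theta$, the periods are independent and identically distributed. Under $\theta=0$, agent $j$ reads $w_1$ with probability $\mathbb P(\gamma_1=j)$. Since $A$ is primitive, this probability has a limit below one as $n\to\infty$. For large $n$ it differs from $1-\epsilon$, so each agent alone learns $\theta$.

Now suppose that $\theta=0$, and consider a period with actual values $\gamma^*$ and $w^*$. Let $r_\ell$ be agent $\ell$'s marginal for $\theta$ at the start of the period. Assume that
$$o:=\max_\ell r_\ell(0)/r_\ell(1)\le1,$$
as is true in the first period.

*Step 2: Normalizing constants.* Before the measurement in phase $t\le n$, no agent's density depends on $w_t$, because pooling acts pointwise. The reading of agent $\gamma_t^*$ therefore has predictive probability $c_t\le1/N$.

For the same reason, each update in these phases multiplies an agent's belief in $\theta=1$ by at least $\epsilon$. By (3), each loop multiplies it by at least $\kappa/m$. During the first $n$ phases, this belief is thus at least
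$$b_0=\tfrac12\big(\epsilon(\kappa/m)^L\big)^n,$$
and every blank has predictive probability at least $\epsilon b_0$. The constant $b_0$ does not depend on $N$.

*Step 3: Pointwise form of the filter.* Freeze the constants $Z$ in (1) at their actual values. At the end of phase $n+m-1$, the density of agent $j$ at $(\theta,\gamma,w^*)$ is
$$\frac{1}{|\Gamma|N^n}\,\Phi^j\big(r(\theta);h_1,\dots,h_n\big).$$
Here $h_t$ is the vector of the agents' likelihoods at this state in phase $t$, each divided by the agent's predictive probability. The map $\Phi^j$ alternates coordinatewise multiplication with the normalized means. It is nondecreasing, and homogeneous of degree one in $r$ and in each $h_t$ separately. It is also jointly continuous in these arguments and the frozen constants, which lie in $[\kappa,m]$.

Define $\Psi^j=\Phi^j(\mathbf 1;e_{\gamma_1^*},\dots,e_{\gamma_n^*})$. The sequence $\gamma^*$ is a route, and the last $m$ consensus stages connect $\gamma_n^*$ to $j$. Hence (3) gives
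$$\Psi^j\ge\psi_0:=(\kappa/m)^{L(n+m-1)}.$$
By Step 2, with $\eta=1/(N\epsilon b_0)$,
$$\begin{aligned}c_th_t&\ge(1-\epsilon)\,e_{\gamma_t^*}&&\text{if }\theta=1,\\ c_th_t&\le1\{\gamma_t=\gamma_t^*\}\,e_{\gamma_t^*}+\eta\mathbf 1&&\text{if }\theta=0.\end{aligned}$$

*Step 4: Contraction of the odds.* Let $K=(|\Gamma|N^n\prod_tc_t)^{-1}$. We have $r(1)\ge\frac12\mathbf 1$ and $(1-\epsilon)^n\ge\frac12$. Thus the density at each $(1,\gamma,w^*)$ is at least $K\Psi^j/4$.

We also have $r(0)\le o\mathbf 1$. By uniform continuity on compact sets, the density at $(0,\gamma,w^*)$ is at most
$$Ko\big(1\{\gamma=\gamma^*\}\Psi^j+\delta_N\big),$$
where $\delta_N\to0$ as $N\to\infty$, uniformly in $j$, $\gamma$, $\gamma^*$ and the frozen constants. Choose $N$ so that $\delta_N\le\psi_0/|\Gamma|$.

The last phase sums over $\gamma$ and conditions on $w=w^*$. Every agent's odds of $\theta=0$ are then at most
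$$\frac{2Ko\Psi^j}{|\Gamma|K\Psi^j/4}=\frac{8o}{|\Gamma|}\le8\rho^{1-n}\,o .\tag{7}$$
All densities are now supported on the same two states. By (2), the remaining loops cannot increase the largest odds.

Since $8\rho^{1-n}\le1/2$, the hypothesis $o\le1$ persists and (7) applies in every period. Before the last phase, all normalizing constants are bounded below, so the belief in $\theta=0$ stays below a fixed multiple of $o$. The resulting rate per time step is
$$\frac{(n-1)\ln\rho-\ln8}{n+m},$$
which tends to $\ln\rho$ as $n\to\infty$. This completes 1) and 3).

**Lower bound for product type.** This construction iterates the one-step effect described in [11]. Let $x_k=(\theta,\xi_k)$, where the $\xi_k$ are independent and uniform on $\{1,\dots,N\}^m$. If $\theta=0$, agent $\ell$ reads $y^\ell=\xi_k^\ell$. If $\theta=1$, it reads an independent uniform symbol $y^\ell$. It also reads a private bit with mean $1/2+\theta\epsilon$, where $\epsilon$ is small. These bits let it learn $\theta$ alone.

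The bit multiplies the odds of $\theta=0$ by at most $(1-2\epsilon)^{-1}$. Let $r_\ell$ be the marginal after using the bit, and define $o$ as before. The local posterior is
$$\mathcal F_{k,0}^\ell(1,\xi)=r_\ell(1)N^{-m},\qquad \mathcal F_{k,0}^\ell(0,\xi)=r_\ell(0)N^{1-m}1\{\xi^\ell=y^\ell\}.$$
Let $W$ be the set of $\xi$ that match at least two readings. It contains a fraction at most $m^2/N^2$ of all $\xi$. Outside $W$, a mean of product type vanishes at $(0,\xi)$. By (2), the first loop therefore gives
$$\mathcal F_{k,1}^j(0,\xi)\le No\,1_W(\xi)\,\mathcal F_{k,1}^j(1,\xi),$$
and $\mathcal F_{k,1}^j(1,\xi)$ is a positive constant in $\xi$. Later loops preserve both facts. The new odds are at most $om^2/N$. Since $N$ is arbitrary, 2) follows.

**Equality in 4).** Use the same model. Now $\rho=d$ and $M^j(e_\ell)=d^{-1/s}$. The states $(0,\xi)$ with exactly one match contribute at most $d^{1-1/s}o$ to the unnormalized pooled mass. The mass of $\theta=1$ is at least $1/(1+o)$. Treating $W$ as above bounds the new odds by
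$$o\,\big[d^{1-1/s}(1+o)+m^2/N\big].$$
Because $d^{1-1/s}<1/2$, the odds contract from their initial value one when $N$ is large and $\epsilon$ is small. The bound on the contraction factor then tends to $(1-2\epsilon)^{-1}(d^{1-1/s}+m^2/N)$. Letting $N\to\infty$ and $\epsilon\to0$ gives the rate $(1/s-1)\ln d$. ∎

**Remark 1.** For power means, parts 1)–3) remain valid when the weights are chosen adaptively, provided that they stay above a fixed positive number. Take $\kappa$ to be the resulting uniform bound, and freeze the weights together with the constants $Z$ in Step 3. □

### B. Arbitrary Pools under Exact Consensus

One might hope that a rule outside Definition 2 avoids false certainty. We now suppose that, at each time, all agents adopt the same density $T(\mathcal F_{k,0}^1,\dots,\mathcal F_{k,0}^m)$. The pool $T$ sees only these densities and may use fresh randomness. It need not be pointwise, symmetric, or continuous.

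Let $\mathcal Y$ be a state space, and let $\mathcal D$ be its set of a.e. positive densities. We suppose that $\mathcal D$ has more than one element.

**Assumption 3.** The pool is defined on $\mathcal Y$ and on $\mathcal Y\times\{0,1\}^2$. For all $\mathbf p=(p_1,\dots,p_m)\in\mathcal D^m$ and all probability mass functions $r$ on $\{0,1\}^2$,
$$T(p_1\otimes r,\dots,p_m\otimes r)=T(\mathbf p)\otimes r\quad\text{in law.}$$
□

Every pool of the form (1) satisfies this assumption. So do LinOP and LogOP rules whose weights are selected by a criterion unaffected by a common independent factor, such as the Chernoff or minimum-entropy criterion.

**Definition 4** *(Lottery).* The pool is a *lottery on $\mathcal D$* if there is a random index $J$, with a law that does not depend on $\mathbf p$, such that $T(\mathbf p)=p_J$ in law for all $\mathbf p\in\mathcal D^m$. □

An *experiment* consists of a finite set $S\subset\mathcal D$ and probability mass functions $\alpha_1,\dots,\alpha_m$ on $S$ with a common mean $\pi=\sum_p\alpha_j(p)p$. Draw $\xi\sim\pi$. Given $\xi$, the agents read independent signals $y_j\in S$ with
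$$\mathbb P(y_j=p\mid\xi)=\alpha_j(p)\,p(\xi)/\pi(\xi).$$
The posterior of agent $j$ is then $y_j$ itself. The output $B=T(y_1,\dots,y_m)$ is *calibrated* if $\mathbb E[h(\xi)\mid B]=\langle B,h\rangle$ for all bounded $h$.

We need two lemmas. The first is a one-step statement in the tradition of [13]–[15]. The second converts any failure of calibration into a drift.

**Lemma 4.** If $B$ is calibrated in every experiment, then $T$ is a lottery on $\mathcal D$.

*Proof:* See the Appendix. ∎

**Lemma 5.** If $B$ is not calibrated in an experiment, there are $g:\mathcal Y\to[1/4,3/4]$ and a bounded $h$ with $\langle\pi,h\rangle\ne0$ such that
$$D(g,h):=\mathbb E\left[\langle B,h\rangle\,\frac{g(\xi)-\langle B,g\rangle}{\langle B,g\rangle(1-\langle B,g\rangle)}\right]>0 .$$

*Proof:* Suppose that $D$ vanishes identically. Put $g=1/3+tf$, with $f$ bounded, and expand in $t$. The Taylor coefficients of $1/(u(1-u))$ at $u=1/3$ are $(-1)^n3^{n+1}+(3/2)^{n+1}$, and none is zero. Hence
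$$I_n(f,h):=\mathbb E\big[\langle B,h\rangle\langle B,f\rangle^n\big(f(\xi)-\langle B,f\rangle\big)\big]=0,\qquad n\ge0 .$$
Differentiate the identity $I_n(f,f)=0$ in the direction $h$, and subtract $(n+1)I_n(f,h)=0$. Together with $I_0(h,1)=0$, this gives
$$\mathbb E\big[\langle B,f\rangle^n\big(h(\xi)-\langle B,h\rangle\big)\big]=0,\qquad n\ge0 .$$
By polarization, $\langle B,f\rangle^n$ can be replaced by any product of variables $\langle B,f_i\rangle$. These bounded variables generate $\sigma(B)$. The monotone class theorem shows that $B$ is calibrated, a contradiction.

Thus $D(g,\cdot)$ is a nonzero linear functional for some $g$. Choose $h$ outside its kernel and the kernel of $\langle\pi,\cdot\rangle$, and change its sign if necessary. ∎

**Theorem 6** *(False certainty for arbitrary pools).* Suppose that consensus is exact, Assumption 3 holds, and $T$ is not a lottery on $\mathcal D$. Then there is a time-invariant test model on $\mathcal Y\times\{0,1\}^2$, with conditionally independent finite-valued measurements, in which:

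1. each agent's stand-alone filter learns $\theta$ almost surely;
2. the consensus belief in $\theta=0$ tends to zero exponentially, almost surely, whichever hypothesis is true.

In particular, $\Lambda>0$. Conversely, a pool that always copies an agent drawn by a fixed lottery has $\Lambda=0$.

*Proof:* By Lemma 4, some experiment has an uncalibrated output. Take $g$ and $h$ from Lemma 5, and put $g_\theta=g+\theta\eta h$ for a small $\eta>0$.

Let $x_k=(\xi_k,\theta,\zeta_k)$. The $\xi_k$ are independent with density $\pi$, and $\zeta_k$ is a bit with conditional mean $g_\theta(\xi_{k-1})$. Agent $j$ reads $\zeta_k$ and its signal $y_{j,k}$ from the experiment applied to $\xi_k$. Given $\theta$, the bits are independent with mean $\langle\pi,g_\theta\rangle$. The two means differ, which proves 1).

Suppose that the consensus density at time $k-1$ is $B_{k-1}\otimes r_{k-1}\otimes\delta_{\zeta_{k-1}}$, as it is initially with $B_0=\pi$ and $\zeta_0=0$. The local posteriors at time $k$ are $y_{j,k}\otimes r_k\otimes\delta_{\zeta_k}$, with the same $r_k$ for all agents. The log-odds $\ln(r_k(1)/r_k(0))$ have changed by
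$$\Delta_k=\zeta_k\ln\frac{\langle B_{k-1},g_1\rangle}{\langle B_{k-1},g_0\rangle}+(1-\zeta_k)\ln\frac{1-\langle B_{k-1},g_1\rangle}{1-\langle B_{k-1},g_0\rangle}.$$
By Assumption 3, the new consensus density is $B_k\otimes r_k\otimes\delta_{\zeta_k}$. The pairs $(\xi_k,B_k)$, $k\ge1$, are independent copies of $(\xi,B)$.

Given $\theta$, the increments $\Delta_k$, $k\ge2$, are therefore bounded, independent, and identically distributed. Expanding the logarithms gives, for both values of $\theta$,
$$\mathbb E[\Delta_k\mid\theta]=\eta D(g,h)+O(\eta^2).$$
This is positive for small $\eta$, and the strong law of large numbers proves 2).

Under a lottery, the consensus density is the exact posterior given the draws and the drawn agents' measurements. Hence $\Lambda=0$. ∎

**Remark 2.** Theorem 6 limits non-Gaussian extensions of covariance intersection. Consider any notion of a conservative density that holds for exact posteriors, is preserved by prediction and updating, and rules out false certainty. Among pools satisfying Assumption 3, only lotteries on $\mathcal D$ can preserve such a notion in every model. □

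## V. Numerical Example

The model in Theorem 3 for product-type means uses noiseless readings. The following closed-form example shows the failure of the LogOP with ordinary Gaussian sensors.

A target makes independent maneuvers $\xi_k\sim\mathcal N(0,\sigma_\theta^2I_{n_x})$, and the hypothesis $\theta$ determines their intensity. Agent $j$ measures $z_k^j=\xi_k+v_k^j$, with independent standard Gaussian noise. Let $P=[a^{j\ell}]$, with zeros for non-neighbors, and let $\varpi$ be its stationary distribution. Define
$$\chi=\sum_j\varpi_j\sum_\ell\big(P^L[j,\ell]\big)^2<1 .$$
Take $\sigma_0^2=1$ and $\sigma_1^2=\chi$, and let $\theta=0$ be true.

Put $\bar z_k^j=\sum_\ell P^L[j,\ell]z_k^\ell$. Completing the square shows that the LogOP log-odds $\phi_k^j$ in favor of $\theta=1$ satisfy
$$\phi_k^j=\sum_\ell P^L[j,\ell]\,\phi_{k-1}^\ell+\ln\frac{\mathcal N(\bar z_k^j;0,(1+\chi)I)}{\mathcal N(\bar z_k^j;0,2I)} .$$
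The variance of each coordinate of $\bar z_k^j$, averaged with the weights $\varpi_j$, is $1+\chi$. Since $P^{Lk}\to\mathbf 1\varpi^T$ geometrically, the strong law gives, with $t=(1+\chi)/2$,
$$\frac{\phi_k^j}{k}\longrightarrow\frac{n_x}{2}\,(t-1-\ln t)>0\qquad\text{almost surely, for every }j .$$
The network attributes the averaging of its sensor noise to a calmer target. A stand-alone filter moves toward the true hypothesis at the rate $\frac{n_x}{2}(1/t-1+\ln t)$.

For $n_x=3$ and a ring of 33 agents with weights $1/3$, these formulas give the following rates, in nats per step.

| Consensus stage | $\chi$ | One agent, toward the truth | LogOP network, away from the truth |
|---|---|---|---|
| One loop | $1/3$ | 0.142 | 0.108 |
| Exact consensus | $1/33$ | 0.417 | 0.268 |

The LogOP rate grows without bound with $n_x$. On the same ring, Theorem 3 bounds the LinOP rate in every model by $\ln\min(2L+1,33)$.

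## VI. Conclusion

We computed the worst-case rate at which a BCF can become certain of a false static hypothesis. On a fixed strongly connected graph without measurement exchange, the LinOP has exponent $\ln\rho$ and the LogOP has an infinite exponent. The LinOP is minimax among networks whose means all have sum type or all have product type. Under exact consensus and Assumption 3, a zero exponent requires a lottery on positive densities.

These are worst-case statements and do not rank the pools on a particular tracking problem. They do not cover algorithms that retain the common prior or exchange likelihoods, such as [17]. The exact exponent for $0<s<1/2$ on general weighted graphs remains open.

## Appendix: Proof of Lemma 4

*Step 1: A polynomial identity.* Fix a finite $S\subset\mathcal D$ with $|S|\ge2$. Let $\nu$ be the sum of the laws of $T(\mathbf p)$ over $\mathbf p\in S^m$, and let $k_b(\mathbf p)$ be their densities with respect to $\nu$ at the output $b$.

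Let $V$ be the vector space of tuples $\alpha=(\alpha_1,\dots,\alpha_m)$ of real weights on $S$ for which $\pi_\alpha=\sum_p\alpha_j(p)p$ does not depend on $j$. The positive tuples form a nonempty open cone in $V$, and each is a multiple of an experiment. Define
$$G_b(\alpha,x)=\sum_{\mathbf p\in S^m}k_b(\mathbf p)\prod_j\alpha_j(p_j)\,p_j(x).$$
In an experiment, $(B,\xi)$ has joint density $G_b(\alpha,x)/\pi_\alpha(x)^{m-1}$. Calibration therefore says that
$$G_b(\alpha,x)=C_b(\alpha)\,b(x)\,\pi_\alpha(x)^{m-1}\tag{8}$$
for some $C_b(\alpha)$ that does not depend on $x$.

For $\nu$-a.e. $b$, equation (8) holds for a.e. $x$ simultaneously on a countable dense subset of the cone. There $G_b>0$, so $b(x)>0$. Distinct densities are not proportional. We can thus choose two such points $x,x'$ for which the linear forms $\pi_\alpha(x)$ and $\pi_\alpha(x')$ on $V$ are not proportional. Eliminating $C_b$ gives the polynomial identity
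$$G_b(\alpha,x)\,b(x')\,\pi_\alpha(x')^{m-1}=G_b(\alpha,x')\,b(x)\,\pi_\alpha(x)^{m-1}.$$
By unique factorization, $\pi_\alpha(x)^{m-1}$ divides $G_b(\alpha,x)$, which is homogeneous of degree $m$. Hence (8) holds on all of $V$ with a linear form $C_b$.

*Step 2: The pool selects an input.* Put $\alpha_j=\delta_p$ for every $j$. Then (8) shows that $C_b(\alpha)=0$ unless $b=p$. If $b\notin S$, linearity gives $C_b(\alpha)=0$ when all weights equal one. This contradicts $G_b>0$. Thus $T(\mathbf p)\in S$ almost surely.

Take $S$ to be the set of entries of $\mathbf p$. If all entries are equal, use two different two-element sets containing that entry. In either case, $T(\mathbf p)\in\{p_1,\dots,p_m\}$ almost surely.

*Step 3: Conditional selection probabilities.* Fix $b\in S$, and rescale (8) so that $k_b(\mathbf p)=\mathbb P(T(\mathbf p)=b)$. By Step 2, $G_b$ vanishes on the subspace where all $\alpha_j(b)=0$. The form $\pi_\alpha(x)$ is not identically zero there, so $C_b$ vanishes there too. Consequently,
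$$C_b(\alpha)=\sum_j\omega_j(b)\,\alpha_j(b)$$
for some constants $\omega_j(b)$.

Enlarge $S$ to contain two other densities whose midpoint is $b$. The coordinates $\alpha_j(b)$ can then be varied independently in $V$. The constants $\omega_j(b)$ are therefore unique, and they do not change when $S$ is enlarged further. Define the bounded function
$$U(\mathbf p)=\mathbb P(T(\mathbf p)=b)-\sum_j\omega_j(b)\,1\{p_j=b\}$$
on $\mathcal D^m$. Dividing (8) by $\pi_\alpha(x)^m$ shows that $\mathbb E[U(y_1,\dots,y_m)\mid\xi]=0$ in every experiment.

*Step 4: The function $U$ vanishes.* Fix $\mathbf p\in\mathcal D^m$ and $\delta\in(0,1)$, and put $\bar p=m^{-1}\sum_jp_j$. Choose a set $H$ and constants $c_j>0$ such that $\mu(H)>0$, $\mu(H^c)>0$, and
$$(1-\delta)c_j\le p_j/\bar p\le c_j\quad\text{on }H,\text{ for all }j .$$
Such a set is obtained by partitioning the range of the ratios into countably many cells and, if necessary, shrinking a cell of positive measure.

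Let $\varphi=\tau1_H+1_{H^c}$, and take the prior $\pi\propto\bar p\,\varphi$. Give agent $j$ a binary sensor that fires with probability
$$\frac{(1-\delta)\,\tau\,p_j}{c_j\,\bar p\,\varphi}.$$
For small $\tau>0$, this probability is below one everywhere, so the sensors define an experiment. When sensor $j$ fires, its posterior is $p_j$. Given $\xi\in H$, all sensors fire with probability at least $(1-\delta)^{2m}$. Step 3 then gives
$$(1-\delta)^{2m}\,|U(\mathbf p)|\le\big(1-(1-\delta)^{2m}\big)\sup|U| .$$
Letting $\delta\to0$ proves that $U(\mathbf p)=0$.

Finally, summing the selection probabilities gives $\sum_j\omega_j(p_j)=1$ for every tuple. Varying one entry shows that each $\omega_j$ is constant. Tuples with distinct entries show that $\omega_j\ge0$. Hence $T$ is the lottery with probabilities $\omega_1,\dots,\omega_m$. ∎
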